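# Sharp thresholds for the adaptive group LASSO with asymmetric $L_q$ loss when an i.i.d. design is almost square

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive group LASSO with an asymmetric $L_q$ loss, $1<q\le 2$. Its weights are the group norms of the unpenalized estimator raised to the power $-\gamma$. The design has i.i.d. centred sub-Gaussian entries, the groups have bounded size, and the number $r$ of variables may reach the sample size $n$. The errors are i.i.d., possibly asymmetric, and satisfy the usual conditions for this loss.

For fixed non-zero coefficients and $r\le n$, we prove that the estimator can be tuned to have the oracle properties if and only if $(n-r)/(\log n)^{1+1/\gamma}\to\infty$. For a Gaussian design with $r>n$ and the minimum-norm initial estimator, the condition is $\min(n,r-n)/(\log r)^{1+1/\gamma}\to\infty$.

We then take a Gaussian design with $0\le n-r=O(\log n)$, groups of equal size and relevant groups of equal fixed norm. Outside boundary cases, we find the exponent of the largest number of groups that can be selected exactly. In an explicit range we also find the sharp constant and the best $\gamma$, and we show that no non-increasing weight function does better.

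## 1. Introduction

A common way to select groups of explanatory variables is to fit the model without penalty, and then to penalize each group with a weight that decreases with its estimated size. This is the adaptive LASSO of Zou (2006), extended to groups by Wang and Leng (2008). It is justified by the oracle properties of Fan and Li (2001): the relevant groups are identified, and their coefficients have the same limit law as if these groups were known.

For least squares with $r=O(n^c)$ variables, $c<1$, such results are due to Zou and Zhang (2009) and Zhang and Xiang (2016). Expectile and asymmetric $L_q$ losses were treated by Liao et al. (2019), Ciuperca (2021) and Hu et al. (2021). For larger $r$, Huang et al. (2008) replace the initial fit by marginal regressions.

Alcaraz and Ciuperca (2022) sought the oracle properties of the original procedure, with groups and an asymmetric $L_q$ loss, in the whole range $r\le n$. Their simulations go up to $r=n$ and suggest a smaller exponent $\gamma$ there. Their arguments do not settle this range, for two reasons. First, they assume that the eigenvalues of $n^{-1}X^\top X$ stay away from zero, which fails for an i.i.d. design when $r/n\to1$. Second, their Lemma 4.1 asserts that the unpenalized estimator is consistent in $\ell_1$ norm, which is false when $r$ is of order $n$. Indeed, for least squares with standard normal errors, the squared Euclidean error is at least $\chi^2_r/\|X\|^2$.

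Unpenalized M-estimators are well understood when $r/n$ has a limit in $(0,1)$. See El Karoui et al. (2013), Donoho and Montanari (2016) and, for coordinatewise results with smooth strongly convex losses, Lei et al. (2018). The explosion of the least squares risk at $r=n$ is described by Belkin et al. (2020) and Hastie et al. (2022). Wang and Leng (2016) use the minimum-norm interpolator for screening. For the unweighted least squares LASSO, Wainwright (2009) found the sharp threshold for support recovery. Ghosh et al. (2026) study the sensitivity of the adaptive LASSO to small initial estimates. To our knowledge, none of these works says how close to $n$ the number of variables may be, or how the weights should then be chosen.

We answer these questions for $1<q\le2$, groups of bounded size and designs with i.i.d. entries.

1. For every centred sub-Gaussian design with $n-r\ge C_0\log n$ and i.i.d. errors of finite variance, the largest coordinate error of the unpenalized estimator is $O_{\mathbb P}(\sqrt{\log n/(n-r)})$ (Theorem 3.1).
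2. For the same designs with any $r\le n$, fixed non-zero coefficients and errors satisfying (A1) below, the oracle properties are attainable exactly when $n-r\gg(\log n)^{1+1/\gamma}$. Necessity holds even for data-driven tuning. For a Gaussian design we also give the exact condition when $r>n$ (Theorem 4.1).
3. For a Gaussian design with $0\le n-r=O(\log n)$, equal group sizes and equal signal norms, we obtain thresholds for the number of relevant groups that can be selected. In an explicit range they give the optimal weights (Theorems 4.2–4.4).

Several ideas are borrowed. Leaving out one predictor and using rotation invariance come from El Karoui et al. (2013). Projecting a block of columns and replacing it by a Gaussian block comes from Tao and Vu (2010); see also Nguyen and Vu (2018). Here that replacement has to be carried through a nonlinear minimization. Our leverage bound is a resolvent argument of the kind used by Cacciapuoti et al. (2013), and we use the primal–dual construction of Wainwright (2009).

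Section 2 gives the model and the assumptions. Section 3 studies the unpenalized estimator and Section 4 the adaptive group LASSO. All proofs are in Section 5.

## 2. Model and notations

The Euclidean and operator norms are written $\|\cdot\|$. For $v\in\mathbb R^n$ we put $|v|_a=(n^{-1}\sum_i|v_i|^a)^{1/a}$. Scalar functions act on vectors coordinatewise. The positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $a_n\ll b_n$ for $a_n/b_n\to0$, and "w.h.p." for "with probability tending to one".

The model is
$$Y=X\beta^0+\varepsilon,\qquad X\in\mathbb R^{n\times r}.$$
The columns $X_1,\dots,X_r$ form $p$ groups. For group $j$, we denote by $X_{(j)}$ its columns and by $\beta_{(j)}$ its coefficients. The relevant groups are $\mathcal A=\{j:\beta^0_{(j)}\ne0\}=\{1,\dots,p^0\}$, with $p^0\ge1$. They occupy the first $r^0$ columns. We put
$$m=|n-r|,\qquad N=\min(n,m+1),\qquad \ell=\log\max(n,r),\qquad\theta_n=\min(1,n/r).$$

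Throughout, $\tau\in(0,1)$ and $q\in(1,2]$ are fixed, and
$$\rho(u)=|\tau-\mathbb 1_{u<0}|\,|u|^q,\qquad\psi=\rho'.$$
The expectile loss is the case $q=2$. We use the following assumptions.

**(A1)** The errors are i.i.d. with a fixed law, which has a continuous positive density near $0$. Moreover $\mathbb E\psi(\varepsilon_1)=0$ and $\mathbb E|\varepsilon_1|^{2q}<\infty$.

**(A2)** The entries of $X$ are i.i.d. copies of a fixed sub-Gaussian variable with mean $0$ and variance $1$, and $X$ is independent of $\varepsilon$.

**(A3)** Every group has at most $d$ variables, with $d$ fixed.

**(A4)** The number $p^0$ and the vectors $\beta^0_{(j)}$, $j\in\mathcal A$, do not depend on $n$.

Assumption (A1) is that of Alcaraz and Ciuperca (2022). It does not require $\mathbb E\varepsilon_1=0$. It makes
$$\nu^2=\mathbb E\varepsilon_1^2,\qquad\sigma_\psi^2=\mathbb E\psi(\varepsilon_1)^2,\qquad\mu=\mathbb E\psi'(\varepsilon_1)$$
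finite and positive. Assumption (A2) allows bounded, discrete and skewed entries. We call the design *Gaussian* when the entries are $\mathcal N(0,1)$.

## 3. Unpenalized $L_q$-estimator

Let $\widetilde\beta$ be the minimizer of $\sum_i\rho((Y-X\beta)_i)$ with the smallest Euclidean norm. If $X$ has rank $n$, this is the minimum-norm interpolator. Let $P$ be the projection onto the orthogonal complement of the columns of $X$.

The first theorem controls all coordinates of $\widetilde\beta$, even where its Euclidean error diverges.

**Theorem 3.1.** *Under (A2) there are constants $C_0,C$, depending only on $\tau$, $q$ and the law of the entries, with the following property. If $n-r\ge C_0\log n$, then with probability at least $1-C/n$,*
$$\|\widetilde\beta-\beta^0\|_\infty\le C\,\widehat\sigma\sqrt{\frac{\log n}{n-r}},\qquad\widehat\sigma^2=\frac{\|PY\|^2}{n-r}.$$
*If the errors are i.i.d. with a fixed law of finite variance, then $\widehat\sigma=O_{\mathbb P}(1)$.*

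The inequality holds for any error vector independent of $X$. The next theorem gives a lower bound of the same order near $r=n$. It also shows that a large error occurs on a column that is strongly correlated with the scores $\psi(\varepsilon_i)$.

**Theorem 3.2.** *Assume (A1)–(A4) and one of the following:*

*(a) $0\le n-r\le(\log n)^{C_1}$ for some constant $C_1$;*

*(b) $r>n$ and the design is Gaussian.*

*Then there are random variables $\sigma_n$ such that $\theta_n=O_{\mathbb P}(\sigma_n\sqrt N)$ and $(\widetilde\beta-\theta_n\beta^0)_{\mathcal A}=O_{\mathbb P}(\sigma_n)$, and such that w.h.p. some column $l>r^0$ satisfies*
$$|X_l^\top\psi(\varepsilon)|\ge c\sqrt{n\ell},\qquad|\widetilde\beta_l|\ge c\,\sigma_n\sqrt\ell.\tag{3.1}$$
*In case (b), moreover, $\|\theta_n^{-1}\widetilde\beta-\beta^0\|_\infty=O_{\mathbb P}(\sqrt{\ell/N})$.*

## 4. Adaptive group LASSO $L_q$-estimator

For $\lambda>0$, let $\widehat\beta$ be any minimizer of
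$$\frac1n\sum_{i=1}^n\rho\big((Y-X\beta)_i\big)+\lambda\sum_{j=1}^pw_j\|\beta_{(j)}\|,\qquad w_j=\|\widetilde\beta_{(j)}\|^{-\gamma}.\tag{4.1}$$
A group with infinite weight is set to zero. Put $\widehat{\mathcal A}=\{j:\widehat\beta_{(j)}\ne0\}$.

### 4.1 Fixed $p^0$ case

The *oracle properties* are
$$\mathbb P(\widehat{\mathcal A}=\mathcal A)\to1,\qquad\sqrt n(\widehat\beta-\beta^0)_{\mathcal A}\xrightarrow{\mathcal L}\mathcal N(0,\sigma_\psi^2\mu^{-2}I_{r^0}).$$

**Theorem 4.1.** *Assume (A1)–(A4) and fix $\gamma>0$. Suppose that $r\le n$, or that the design is Gaussian and $r$ is arbitrary.*

*(i) If $N/\ell^{1+1/\gamma}\to\infty$, the oracle properties hold for every deterministic sequence $\lambda_n$ with*
$$\ell^{(1+\gamma)/2}N^{-\gamma/2}\ll\sqrt n\,\lambda_n\theta_n^{-\gamma}\ll1.\tag{4.2}$$

*(ii) If the oracle properties hold for some sequence $\lambda_n$, possibly depending on the data, then $N/\ell^{1+1/\gamma}\to\infty$.*

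**Remark 4.1.** A power of $\log n$ residual degrees of freedom is therefore enough, and $r/n$ may tend to one. At $r=n$, no fixed $\gamma>0$ and no tuning give the oracle properties. For a Gaussian design, adding irrelevant variables restores them, and they then persist as long as $\log r\ll n^{\gamma/(1+\gamma)}$.

For $r\le n$, the choice $\lambda_n=n^{-1/2-\gamma/4}$ of Alcaraz and Ciuperca (2022) satisfies (4.2) when $n-r\gg\sqrt n(\log n)^{1+1/\gamma}$.

### 4.2 Case when $p^0$ depends on $n$

Inside the window excluded by Theorem 4.1, exact selection can still be possible. We now ask how many relevant groups can be selected. In this subsection we assume (A1), (A2) and, in place of (A3) and (A4):

**(A5)** The design is Gaussian, $r\le n$ and $p^0=o(n)$. All groups have the same fixed size $d$, and $\|\beta^0_{(j)}\|=h$ for every $j\in\mathcal A$, with $h>0$ fixed. Finally,
$$\frac{(n-r)h^2}{2\nu^2\log n}\longrightarrow\kappa\in[0,\infty).$$

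Let $\mathcal E_n$ be the event that $\widehat{\mathcal A}=\mathcal A$ for at least one $\lambda>0$. With $Z\sim\mathcal N(0,1)$ independent of $\varepsilon_1$, define
$$g_1(t)=\mathbb E[Z\psi(\varepsilon_1+tZ)],\qquad g_2(t)=\{\mathbb E\psi(\varepsilon_1+tZ)^2\}^{1/2},\qquad V=\inf_{t>0}\frac{g_2(t)^2}{g_1(t)^2}.$$
Put $c_\gamma=\gamma^\gamma/(1+\gamma)^{1+\gamma}$, with $0^0=1$.

**Theorem 4.2.** *Assume (A1), (A2) and (A5). Suppose that $\gamma=0$, or that $\gamma>0$, $\kappa>0$ and $2\gamma(1-\kappa)<d$. Let $2p^0\log n/n\to\alpha\in(0,\infty)$, and put*
$$\alpha^*(\gamma)=\frac{\kappa^\gamma}{c_\gamma V}.$$
*If $\alpha<\alpha^*(\gamma)$, a deterministic $\lambda_n$ gives $\mathbb P(\widehat{\mathcal A}=\mathcal A)\to1$. If $\alpha>\alpha^*(\gamma)$, then $\mathbb P(\mathcal E_n)\to0$.*

For least squares $V=1$, and $\gamma=0$ gives Wainwright's threshold $n\sim2p^0\log n$. When $\gamma$ is too large, a few relevant groups receive very large weights, and a power of $n$ is lost.

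**Theorem 4.3.** *Assume (A1), (A2) and (A5). Let $\gamma>0$ and $p^0=n^{\vartheta+o(1)}$ with $0<\vartheta\le1$. If $\vartheta<\min\{1,\kappa+d/(2\gamma)\}$, a deterministic $\lambda_n$ gives $\mathbb P(\widehat{\mathcal A}=\mathcal A)\to1$. If $\vartheta>\kappa+d/(2\gamma)$, then $\mathbb P(\mathcal E_n)\to0$.*

The last theorem limits what any monotone reweighting can achieve.

**Theorem 4.4.** *Assume (A1), (A2) and (A5) with $\kappa<1$. In (4.1) take $w_j=\varphi_n(\|\widetilde\beta_{(j)}\|)$, where $\varphi_n:(0,\infty)\to(0,\infty)$ is any deterministic non-increasing function. If $2p^0\log n/n\to\alpha>1/\{V(1-\kappa)\}$, then $\mathbb P(\mathcal E_n)\to0$.*

**Remark 4.2.** (i) For $0\le\kappa<1$, the function $\alpha^*$ is largest at
$$\gamma^*=\frac\kappa{1-\kappa},\qquad\text{where}\qquad\alpha^*(\gamma^*)=\frac1{V(1-\kappa)}.$$
Theorem 4.2 applies to $\gamma^*$ when $\kappa<\min(1,d/2)$. In that range, power weights with exponent $\gamma^*$ are optimal among all non-increasing weights. For $d=1$ and $1/2<\kappa<1$, the threshold improves as $\gamma$ increases towards $1/\{2(1-\kappa)\}$, and beyond that value it drops by a power of $n$.

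(ii) Take $r=n$ and $d=1$. The usual choice $\gamma=1$ can select only $n^{1/2+o(1)}$ variables, against $n/(2V\log n)$ for the unweighted LASSO. No power of $n$ is lost if $\gamma\le1/2$.

(iii) We have $V>1$ for every loss other than least squares, however skewed the errors are. Indeed, $g_2/g_1>1$ on $(0,\infty)$ by the Cauchy–Schwarz inequality, and this ratio diverges at $0$. Its limit at infinity equals $1$ only if $\psi$ is linear.

We do not treat $q>2$, correlated columns, or equality in the thresholds. The results of this subsection and those for $r>n$ are proved for Gaussian designs only.

## 5. Proofs

### 5.1 Preliminary results

On the segment between two reals $a$ and $b$ we have $\psi'\ge c(|a|+|b|)^{q-2}$. By Hölder's inequality, for $e,e'\in\mathbb R^n$ not both zero,
$$\min\Big\{\frac{\langle\psi(e)-\psi(e'),e-e'\rangle}n,\ \frac1n\sum_i\Big[\frac{\rho(e_i)+\rho(e_i')}2-\rho\Big(\frac{e_i+e_i'}2\Big)\Big]\Big\}\ge\frac{c\,|e-e'|_q^2}{(|e|_q+|e'|_q)^{2-q}}.\tag{5.1}$$
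Since $\psi$ is $(q-1)$-Hölder and $2(q-1)\le q$,
$$|\psi(e)-\psi(e')|_2\le C|e-e'|_q^{q-1}.\tag{5.2}$$
The optimality conditions for (4.1) are
$$n^{-1}X_{(j)}^\top\psi(Y-X\widehat\beta)=\lambda w_js_j,\qquad\|s_j\|\le1,\qquad s_j=\widehat\beta_{(j)}/\|\widehat\beta_{(j)}\|\ \text{ if }\widehat\beta_{(j)}\ne0.\tag{5.3}$$

We use the following known results.

**(F1)** Let $\xi$ have independent, centred, uniformly sub-Gaussian coordinates, and let $0\preceq R\preceq I$. Each of the bounds
$$|\langle v,\xi\rangle|\le C\sqrt t\,\|v\|,\qquad|\xi^\top R\xi-\mathbb E\xi^\top R\xi|\le C(\sqrt{t\operatorname{tr}R}+t)$$
holds with probability at least $1-2e^{-t}$ (Hoeffding and Hanson–Wright; see Rudelson and Vershynin, 2013).

**(F2)** For a $D\times K$ matrix $B$ with entries as in (A2), $K\le D$ and $t>0$,
$$\mathbb P\{s_{\min}(B)\le t(\sqrt D-\sqrt{K-1})\}\le(Ct)^{D-K+1}+e^{-cD}$$
(Rudelson and Vershynin, 2009). In particular, $B$ has full rank with probability at least $1-e^{-cD}$.

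**(F3)** A convex $1$-Lipschitz function of independent, uniformly bounded variables deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2}$ (Talagrand, 1996).

**(F4)** Let $S$ be a sum of independent centred vectors $\xi_i\in\mathbb R^k$. For $t>0$ put $b=kt^{-3}\sum_i\mathbb E\|\xi_i\|^3$. Then $S$ can be coupled with a centred Gaussian vector $T$ of the same covariance so that $\mathbb P(\|S-T\|>3t)\le Cb(1+|\log b|)$ (Yurinskii's coupling; Pollard, 2002, Chapter 10).

**(F5)** If $\omega$ is uniform on the unit sphere of $\mathbb R^r$, the first $o(r)$ coordinates of $\sqrt r\,\omega$ are within total variation $o(1)$ of independent standard normal variables (Diaconis and Freedman, 1987).

**Lemma 5.1.** *Assume (A2). Let $B$ consist of $k\le n$ given columns of $X$, and let $P_B$ project onto their orthogonal complement.*

*(i) With probability at least $1-n^{-3}$, $\max_i(P_B)_{ii}\le C(n-k+\log n)/n$.*

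*(ii) For i.i.d. errors of finite variance, $\|P_B\varepsilon\|^2=O_{\mathbb P}(n-k+1)$.*

**Proof.** Let $x_i$ be the rows of $B$, and let $B_{-i}$ be $B$ without row $i$. For $\eta>0$ put
$$Q=\eta(BB^\top+\eta I)^{-1},\quad R_i=\eta(B_{-i}^\top B_{-i}+\eta I)^{-1},\quad T=\operatorname{tr}\{\eta(B^\top B+\eta I)^{-1}\}.$$
Then $P_B\preceq Q$ and $\operatorname{tr}Q=T+n-k$. Interlacing gives $T\le\operatorname{tr}R_i\le T+1$. The Schur complement formula gives $Q_{ii}=\eta/(\eta+x_i^\top R_ix_i)$.

(i) Let $L=n-k+C\log n$ and $\eta=121L^2/n$. We may assume $11L\le n$, so that $\eta\le11L$. By (F1), with probability at least $1-n^{-3}$,
$$T/2-L\le x_i^\top R_ix_i\le2T+L\qquad\text{for all }i.$$
Summing the $Q_{ii}$ gives $(T+L)(2T+12L)\ge121L^2$, which forces $T>4L$. Hence $Q_{ii}\le\eta/L=121L/n$.

(ii) Define $R$ like $R_i$, but removing rows $1$ and $2$. Put $a_i=\eta+x_i^\top Rx_i$ and $b=x_1^\top Rx_2$. Inverting the $2\times2$ Schur complement gives
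$$Q_{12}=\frac{-\eta b}{a_1a_2-b^2}=-\eta\sum_{j\ge0}\langle\Phi_j(x_1),\Phi_j(x_2)\rangle,\qquad\Phi_j(x)=\frac{(R^{1/2}x)^{\otimes(2j+1)}}{(\eta+x^\top Rx)^{j+1}}.$$
All terms have the same sign and $|Q_{12}|\le1$, so we may integrate term by term. Given $R$, the $j$th inner product has mean $\|\mathbb E[\Phi_j(x_1)\mid R]\|^2\ge0$. Thus $\mathbb EQ_{12}\le0$.

Letting $\eta\to0$ shows that every off-diagonal entry of $P_B$ has non-positive mean. With (F2),
$$\mathbb E\|P_B\varepsilon\|^2\le\mathbb E\varepsilon_1^2\;\mathbb E\operatorname{tr}P_B\le\mathbb E\varepsilon_1^2\,(n-k+ne^{-cn}).\qquad\square$$

**Lemma 5.2.** *Let $G$ be a $D\times K$ standard Gaussian matrix, $K\le D$. Suppose that $G\zeta$ depends on $G$ only through its column space. Then $\|G\zeta\|^2=\|\zeta\|^2\chi$, where $\chi$ has the law $\chi^2_{D-K+1}$.*

**Proof.** Write $G=H(G^\top G)^{1/2}$, where the orthonormal frame $H$ is independent of $G^\top G$. The vector $v=H^\top G\zeta$ depends on $G$ only through $H$. We have $\|v\|=\|G\zeta\|$ and $\|\zeta\|^2=v^\top(G^\top G)^{-1}v$. For fixed $v\neq0$, the ratio $\|v\|^2/v^\top(G^\top G)^{-1}v$ has the law $\chi^2_{D-K+1}$. $\square$

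**Lemma 5.3.** *Let $v,z$ be unit vectors of $\mathbb R^k$, and let $O$ be a uniformly distributed orthogonal matrix. The following hold as $k\to\infty$, uniformly in $v,z$.*

*(i) Fix $a,b>0$ with $a+b<1$. With probability at least $1-\exp(-k^c)$, some $l$ satisfies $k(Ov)_l^2\ge2a\log k$ and $k(Oz)_l^2\ge2b\log k$.*

*(ii) For a partition of the coordinates into groups of size at most $d$,*
$$k\max_j\big(\|(Ov)_{(j)}\|^2+\|(Oz)_{(j)}\|^2\big)\le(1+|\langle v,z\rangle|)(2+o_{\mathbb P}(1))\log k.$$

**Proof.** Identify a plane containing $v,z$ with $\mathbb R^2$. The restriction of $O$ to it has the law of $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is $k\times2$ standard Gaussian with rows $\Gamma_l$. Outside an event of probability $Ce^{-c\sqrt k}$,
$$\sqrt k(Ov)_l=\langle\Gamma_l,v\rangle+O(k^{-1/4}\|\Gamma_l\|)\qquad\text{for all }l,$$
and likewise for $z$. Claim (ii) follows, because $\|vv^\top+zz^\top\|=1+|\langle v,z\rangle|$ and the maximum of $k$ variables with law $\chi^2_{2d}$ is at most $(2+o_{\mathbb P}(1))\log k$.

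For (i), change the sign of $v$ so that $\varrho=\langle v,z\rangle\ge0$. Choose $a'>a$ and $b'>b$ with $a'+b'<1$, and put
$$\xi=\sqrt{b'}\,z+(\sqrt{a'}-\varrho\sqrt{b'})_+\,v.$$
Then $\langle\xi,v\rangle\ge\sqrt{a'}$, $\langle\xi,z\rangle\ge\sqrt{b'}$ and $\|\xi\|^2\le a'+b'$. Each row lies within distance $1$ of $\sqrt{2\log k}\,\xi$ with probability at least $k^{-a'-b'-o(1)}$. The rows are independent, and any such row gives the required $l$. $\square$

### 5.2 Proofs of Section 3

Put $\delta=\widetilde\beta-\beta^0$. When $X$ has full column rank, $\delta$ is the unique minimizer of $\sum_i\rho((\varepsilon-X\delta)_i)$. Comparing its residual $\widetilde e=\varepsilon-X\delta$ with the least squares residual gives
$$|\widetilde e|_q\le Cn^{-1/2}\|P\varepsilon\|.\tag{5.4}$$

**Proof of Theorem 3.1.** Fix $l$. Let $E$ be the span of the other columns, and let $P_l$ project onto $E^\perp$. Condition on these columns and on $\varepsilon$. By (F2) and Lemma 5.1, outside an event of probability $Cn^{-3}$, the matrix $P_l$ has rank $m+1$ and its diagonal entries are at most $Cm/n$.

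*Step 1: the distance from $X_l$ to $E$.* The seminorm $M(v)=\min_{u\in E}|v-u|_q$ satisfies, with $q'=q/(q-1)$,
$$M(v)\le n^{-1/2}\|P_lv\|,\qquad n^{-1}\|P_lv\|^2\le|P_lv|_{q'}M(v).$$
The coordinates of $P_lX_l$ are sub-Gaussian at scale $C\sqrt{m/n}$, so $\mathbb E|P_lX_l|_{q'}\le C\sqrt{m/n}$. Also $\mathbb E\|P_lX_l\|\ge c\sqrt m$ by (F1). Taking square roots in the second inequality and applying Cauchy–Schwarz gives $\mathbb EM(X_l)\ge c_0\sqrt{m/n}$.

By truncation, write $X_l=X'+X''$. Both vectors have i.i.d. centred coordinates, those of $X'$ are bounded, and those of $X''$ are sub-Gaussian with variance at most $(c_0/16)^2$. Then $\mathbb EM(X')\ge\frac78c_0\sqrt{m/n}$.

Outside an event of probability $Ce^{-cm}$, (F3) gives $M(X')\ge\frac34c_0\sqrt{m/n}$, and (F1) gives $M(X'')\le\frac14c_0\sqrt{m/n}$. Hence
$$n^{-1/2}\|P_lX_l\|\ge M(X_l)\ge\tfrac12c_0\sqrt{m/n}.\tag{5.5}$$

*Step 2: leaving out column $l$.* Let $e$ minimize $\sum_i\rho(e_i)$ over $\varepsilon+E$. It does not depend on $X_l$, and
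$$|\widetilde e|_q\le C|e|_q\le C'n^{-1/2}\|P_l\varepsilon\|.$$
The vector $\psi(e)$ is orthogonal to $E$, and $\psi(\widetilde e)$ is orthogonal to all columns of $X$. Since $e-\widetilde e\in\delta_lX_l+E$,
$$\langle\psi(e)-\psi(\widetilde e),e-\widetilde e\rangle=\delta_l\langle\psi(e),X_l\rangle.$$
If $e=0$, then $\widetilde e=0$ and $\delta_l=0$. Otherwise, (5.1) and (5.5) bound the left side below by $cm\,\delta_l^2|e|_q^{q-2}$. By (F1) and (5.2), the right side is at most $C|\delta_l|\sqrt{n\log n}\,|e|_q^{q-1}$ with probability at least $1-n^{-3}$. Therefore
$$|\delta_l|\le C\sqrt{\log n}\,\|P_l\varepsilon\|/m.$$

With the same probability, (F1) and (5.5) give
$$\|P_l\varepsilon\|^2=\|P\varepsilon\|^2+\frac{\langle P_l\varepsilon,X_l\rangle^2}{\|P_lX_l\|^2}\le\|P\varepsilon\|^2+\frac{C\log n}m\|P_l\varepsilon\|^2.$$
For $C_0$ large this yields $\|P_l\varepsilon\|^2\le2\|P\varepsilon\|^2=2m\widehat\sigma^2$. A union bound over $l$ proves the inequality. The last assertion is Lemma 5.1(ii). $\square$

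**Proof of Theorem 3.2, case (a).** Here $\theta_n=1$ and $N=m+1$.

*Step 1: reduction to a block.* Let $K=\lfloor n^{1/160}\rfloor$, $J=\{1,\dots,K\}$ and $D=K+m\le2K$. W.h.p. the orthogonal complement of the columns outside $J$ has dimension $D$. Let $U$ be an $n\times D$ orthonormal basis of it, chosen as a function of those columns. By Lemma 5.1, its rows satisfy $\|U_i\|^2\le CD/n$ w.h.p.

For a unit vector $v$ we thus have $|\sqrt nUv|_2=1$ and $\|\sqrt nUv\|_\infty\le C\sqrt D$. Interpolation and Hölder's inequality give
$$\|U^\top e\|\le C\sqrt n\,D^{1/q-1/2}|e|_q\qquad(e\in\mathbb R^n).\tag{5.6}$$
Define a convex, positively homogeneous function on $\mathbb R^D$ by
$$F(v)=\min\Big\{\Big(n^{-1}\sum_i\rho(e_i)\Big)^{1/q}:U^\top e=\sqrt n\,v\Big\}.$$
By (5.6) and the choice $e=\sqrt nUv$, we have $cD^{-1/2}\|v\|\le F(v)\le CD^{1/2}\|v\|$. By (5.1) and (5.6), for $t>0$,
$$F(v),F(v')\le t\quad\Longrightarrow\quad F\Big(\frac{v+v'}2\Big)\le t-\frac{c\|v-v'\|^2}{Dt}.\tag{5.7}$$
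Put $y=U^\top\varepsilon$ and $\widehat G=U^\top X_J$. Minimizing first over the coordinates outside $J$ shows that $\delta_J$ minimizes $\zeta\mapsto F(y-\widehat G\zeta)$.

We claim that
$$\|y\|^2\ge cD\ \text{ w.h.p.},\qquad\|y-\widehat G\delta_J\|=o_{\mathbb P}(\sqrt D).\tag{5.8}$$
Let $\varepsilon^\circ=\varepsilon-\mathbb E\varepsilon$. The off-diagonal part of the quadratic form $\|U^\top\varepsilon^\circ\|^2$ has mean zero and variance $O(D)$. Its diagonal part is at least
$$\sum_i\|U_i\|^2\min\{(\varepsilon_i^\circ)^2,1\}=cD+O_{\mathbb P}(\sqrt D).$$
Adding $U^\top\mathbb E\varepsilon$ affects only one direction, in which the component of $U^\top\varepsilon^\circ$ is $O_{\mathbb P}(1)$. This proves the first claim.

For the second, $y-\widehat G\delta_J=U^\top\widetilde e$. By (5.4), (5.6) and Lemma 5.1(ii), its norm is $O_{\mathbb P}(D^{1/q-1/2}\sqrt N)$. This is $o_{\mathbb P}(\sqrt D)$ because $q>1$.

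*Step 2: Gaussian replacement.* Condition on $\varepsilon$ and on the columns outside $J$. Put $a_i=(U_i,\psi(\varepsilon_i)/\|\psi(\varepsilon)\|)\in\mathbb R^{D+1}$, so that $\sum_i\|a_i\|^2=D+1$. By (A1), $\max_i|\psi(\varepsilon_i)|=o_{\mathbb P}(n^{(q-1)/(2q)})$. Hence $\max_i\|a_i\|\le n^{-1/4}$ w.h.p.

For each $l\in J$, independently, apply (F4) to $\sum_ia_iX_{il}$ with $t=D^{-11}$. Here $b\le CD^{35}n^{-1/4}$, so $Kb(1+|\log b|)\to0$. We obtain i.i.d. centred Gaussian vectors $(G_l,W_l)$, with $G_l\sim\mathcal N(0,I_D)$ and $W_l\sim\mathcal N(0,1)$. With $G=(G_1,\dots,G_K)$, w.h.p.
$$\|G-\widehat G\|\le D^{-10},\qquad\max_{l\in J}\Big|W_l-\frac{X_l^\top\psi(\varepsilon)}{\|\psi(\varepsilon)\|}\Big|\le D^{-10}.$$
By (F2), the smallest singular values of $G$ and $\widehat G$ are at least $1/D$ w.h.p.

*Step 3: stability of the minimizer.* Let $\zeta$ minimize $F(y-G\zeta)$. It is unique by (5.7). Comparison with the zero vector gives $\|\zeta\|,\|\delta_J\|\le CD^2\|y\|$. Since $F$ is $C\sqrt D$-Lipschitz, the number $t=F(y-G\delta_J)$ satisfies
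$$0\le t-F(y-G\zeta)\le CD^{5/2-10}\|y\|,\qquad t\le C\sqrt D\|y\|.$$
Apply (5.7) to $y-G\zeta$ and $y-G\delta_J$. The value of $F$ at their midpoint is at least $F(y-G\zeta)$. Therefore
$$\|G(\zeta-\delta_J)\|\le CD^{-3}\|y\|,\qquad\|\zeta-\delta_J\|\le CD^{-2}\|y\|.$$
These bounds are trivial if $t=0$. With (5.8) they give $\|G\zeta\|=(1+o_{\mathbb P}(1))\|y\|$.

*Step 4: conclusion.* The vector $G\zeta$ depends on $G$ only through its column space. By Lemma 5.2, $\|y\|/\|\zeta\|=O_{\mathbb P}(\sqrt N)$. Put $\sigma_n=\|\delta_J\|/\sqrt K$. Step 3 and (5.8) now give
$$\|\zeta-\delta_J\|=o_{\mathbb P}(\sigma_n),\qquad1/\sigma_n=O_{\mathbb P}(\sqrt N).$$

For orthogonal $O$, the map $(G,W)\mapsto(GO^\top,OW)$ preserves the law of $(G,W)$ and sends $\zeta$ to $O\zeta$. So $\zeta$ has a uniform direction, and $\delta_{\mathcal A}=O_{\mathbb P}(\sigma_n)$.

Now take $O$ uniform and independent. Since $\|W\|^2/K\to1$ in probability, Lemma 5.3(i) gives, w.h.p., an $l\in J$ with $|W_l|\ge c\sqrt{\log K}$ and $|\zeta_l|\ge c\sigma_n\sqrt{\log K}$. As $W_1,\dots,W_{r^0}$ are $O_{\mathbb P}(1)$, we have $l>r^0$ w.h.p. Since $\log K\asymp\ell$ and $\|\psi(\varepsilon)\|^2/n\to\sigma_\psi^2$, (3.1) follows. $\square$

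**Proof of Theorem 3.2, case (b).** Put $s_n^2=n/\{r(m+1)\}$, so that $N/2\le\theta_n^2/s_n^2\le N$. We have $\widetilde\beta=X^+\varepsilon+\Pi\beta^0$, where $X^+$ is the pseudo-inverse and $\Pi$ projects onto the row space of $X$.

The vector $X^+\varepsilon$ is rotation invariant, and $\|\varepsilon\|^2/\|X^+\varepsilon\|^2$ has the law $\chi^2_{m+1}$. So $\|X^+\varepsilon\|^2$ is of exact order $rs_n^2$ in probability. Moreover,
$$\Pi\beta^0=B\beta^0+\sqrt{B(1-B)}\,\|\beta^0\|\,\omega,$$
where $B\sim\mathrm{Beta}(n/2,m/2)$ and $\omega$ is a uniform unit vector orthogonal to $\beta^0$. Here $\mathbb EB=\theta_n$, $\operatorname{Var}B\le2s_n^2$ and $\mathbb E[B(1-B)]\le rs_n^2$.

It follows that $z=\widetilde\beta-\theta_n\beta^0$ satisfies $z_{\mathcal A}=O_{\mathbb P}(s_n)$ and $\|z\|_\infty=O_{\mathbb P}(s_n\sqrt\ell)$. The second bound is the last assertion of the theorem.

Given $\Pi$, the direction of $X^+\varepsilon$ is uniform in a space of dimension $n$. It is thus asymptotically orthogonal to $\Pi\beta^0-\theta_n\beta^0$, and $\|z\|^2\ge\frac12\|X^+\varepsilon\|^2$ w.h.p. With $\sigma_n^2=\|\widetilde\beta_{\mathcal A^c}\|^2/(r-r^0)$ we get $s_n=O_{\mathbb P}(\sigma_n)$, which gives the first two assertions.

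Finally, replacing $X_{\mathcal A^c}$ by $X_{\mathcal A^c}O^\top$ preserves the law of the data. It multiplies both $X_{\mathcal A^c}^\top\psi(\varepsilon)$ and $\widetilde\beta_{\mathcal A^c}$ by $O$. Since $\|X_{\mathcal A^c}^\top\psi(\varepsilon)\|^2/\|\psi(\varepsilon)\|^2$ has the law $\chi^2_{r-r^0}$, Lemma 5.3(i) gives (3.1). $\square$

### 5.3 Proofs of Section 4

#### 5.3.1 Proofs of Subsection 4.1

**Proof of Theorem 4.1.** For $u\in\mathbb R^{r^0}$ put $f_u=\psi(\varepsilon-n^{-1/2}X_{\mathcal A}u)$. The vector $S_n=n^{-1/2}X_{\mathcal A}^\top f_0$ converges in law to $\mathcal N(0,\sigma_\psi^2I)$. We first show that, uniformly for $u$ in bounded sets,
$$n^{-1/2}X_{\mathcal A}^\top f_u=S_n-\mu u+o_{\mathbb P}(1),\qquad\max_{l>r^0}|X_l^\top(f_u-f_0)|=o_{\mathbb P}(\sqrt{n\ell}).\tag{5.9}$$

By (A1), the function $t\mapsto\mathbb E\psi(\varepsilon_1-t)$ has derivative $-\mu$ at $0$, and its absolute value is at most $C|t|$. So $n^{-1/2}X_{\mathcal A}^\top(f_0-f_u)$ has mean tending to $\mu u$. Its variance tends to $0$ because $\psi$ is Hölder. It is the gradient of a convex function of $u$, so pointwise convergence implies uniform convergence on bounded sets.

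For the second relation, (5.2) gives $|f_u-f_{u'}|_2\le C(\|u-u'\|/\sqrt n)^{q-1}$ w.h.p. Take a net of mesh $n^{-1/(q-1)}$, which has at most $n^C$ points. By (F1) and a union bound, the maximum over the net is $O_{\mathbb P}(\sqrt{n\ell}\,n^{-(q-1)/2})$. Passing from the net to all $u$ costs at most $Cn^{-1/2}\max_l\|X_l\|=O_{\mathbb P}(\sqrt{1+\ell/n})$. This proves (5.9).

(i) By Theorems 3.1 and 3.2(b), $\|\theta_n^{-1}\widetilde\beta-\beta^0\|_\infty=O_{\mathbb P}(\sqrt{\ell/N})$. With (4.2), this gives, in probability,
$$\sqrt n\,\lambda_n\max_{j\in\mathcal A}w_j\to0,\qquad\sqrt{n/\ell}\;\lambda_n\min_{j\notin\mathcal A}w_j\to\infty.$$
Let $\beta^0_{\mathcal A}+n^{-1/2}\check u$ minimize (4.1) among vectors supported on $\mathcal A$. Its optimality conditions give $n^{-1/2}X_{\mathcal A}^\top f_{\check u}=o_{\mathbb P}(1)$. By (5.9) and convexity, $\check u$ is tight and $\check u=S_n/\mu+o_{\mathbb P}(1)$.

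By (5.9) and (F1), $\max_{j\notin\mathcal A}\|X_{(j)}^\top f_{\check u}\|=O_{\mathbb P}(\sqrt{n\ell})$. So w.h.p. the restricted minimizer satisfies (5.3), with $\|s_j\|<1$ for all $j\notin\mathcal A$. Since $\rho$ is strictly convex, all minimizers of (4.1) have the same residual. They therefore vanish outside $\mathcal A$ and coincide with the restricted minimizer. Both oracle properties follow.

(ii) Suppose that the oracle properties hold while $N\le C\ell^{1+1/\gamma}$ along a subsequence. Along a further subsequence, one of the two cases of Theorem 3.2 applies.

Put $\widehat u=\sqrt n(\widehat\beta-\beta^0)_{\mathcal A}$, $\pi_n=\sqrt n\lambda_nw_1$ and $s=\beta^0_{(1)}/\|\beta^0_{(1)}\|$. By (5.3) and (5.9),
$$0\le\pi_n=\langle s,(S_n)_{(1)}\rangle-\mu\langle s,\widehat u_{(1)}\rangle+o_{\mathbb P}(1).$$
The two terms on the right have the same limit law. In any joint subsequential limit they are ordered and equal in law, hence equal. So $\pi_n\to0$ in probability.

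Let $l$ satisfy (3.1), and let $j$ be its group. Theorem 3.2 gives $\|\widetilde\beta_{(1)}\|=O_{\mathbb P}(\sigma_n\sqrt N)$ and $\|\widetilde\beta_{(j)}\|\ge c\sigma_n\sqrt\ell$. By (5.9) and (5.3), w.h.p.
$$\frac c2\sqrt\ell\le\frac{|X_l^\top f_{\widehat u}|}{\sqrt n}\le\sqrt n\lambda_nw_j=\pi_n\Big(\frac{\|\widetilde\beta_{(1)}\|}{\|\widetilde\beta_{(j)}\|}\Big)^\gamma=o_{\mathbb P}\big((N/\ell)^{\gamma/2}\big).$$
The right side is $o_{\mathbb P}(\sqrt\ell)$, a contradiction. $\square$

#### 5.3.2 Proofs of Subsection 4.2

We assume (A1), (A2) and (A5). The standard bounds for Gaussian matrices give $\|X\|\le3\sqrt n$ and $s_{\min}(X_{\mathcal A})\ge\sqrt n/2$ w.h.p.

The functions $g_1,g_2$ are continuous, and $g_1$ increases strictly from $g_1(0)=0$. By homogeneity, $g_2(t)\asymp(1+t)^{q-1}$, and $g_1(t)/t^{q-1}$ has a positive limit at infinity.

**Lemma 5.4.** *For $\Delta\in\mathbb R^{r^0}$ put $t=\|\Delta\|$ and $f=\psi(\varepsilon+X_{\mathcal A}\Delta)$. Uniformly in $\Delta$, with $\Delta/t=0$ if $t=0$,*
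$$\big\|n^{-1}X_{\mathcal A}^\top f-g_1(t)\Delta/t\big\|+\big||f|_2-g_2(t)\big|+\big|n^{-1}\|X_{\mathcal A^c}^\top f\|-g_2(t)\big|=o_{\mathbb P}(g_2(t)).$$

**Proof.** Dividing by $(1+t)^{q-1}$ reduces the problem to the vectors $\psi(a\varepsilon+X_{\mathcal A}v)$ with $0\le a\le1$ and $\|v\|\le1$.

Fix $\eta>0$. Replace $\psi$ by a Lipschitz function within uniform distance $\eta$ of it, and then truncate the errors at a large enough constant. W.h.p. this changes the three empirical quantities, and their population values, by $O(\eta)$.

For fixed $(a,v)$ and a unit vector $u$, both $n^{-1}u^\top X_{\mathcal A}^\top f$ and $|f|_2^2$ are now averages of i.i.d. sub-exponential variables. Also $\|X_{\mathcal A^c}^\top f\|^2/\|f\|^2$ has the law $\chi^2_{r-r^0}$, with $r-r^0\sim n$. By Bernstein's inequality, a deviation of size $\eta$ has probability at most $Ce^{-c(\eta)n}$.

All these quantities are Lipschitz in $(a,v,u)$, with a constant independent of $n$ on $\{\|X\|\le3\sqrt n\}$. A union bound over a net of $e^{O(r^0)}=e^{o(n)}$ points completes the proof. $\square$

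From now on, put $\sigma_n=\|\delta\|/\sqrt r$ and $\Omega^2=\sum_{j\in\mathcal A}w_j^2$.

By (5.4) and Lemma 5.1(ii), $|\widetilde e|_2\le n^{1/q-1/2}|\widetilde e|_q=o_{\mathbb P}(1)$. Hence $\|X\delta\|^2/n\to\nu^2$ in probability. Lemma 5.2 gives $\sigma_n^2=(\nu^2+o_{\mathbb P}(1))/\chi$ with $\chi\sim\chi^2_{m+1}$, so
$$\sigma_n=O_{\mathbb P}(1),\qquad h^2/\sigma_n^2=(2\kappa+o_{\mathbb P}(1))\log n.\tag{5.10}$$
The vector $\delta$ is rotation invariant. By (F5), in statements about $(\sigma_n,\widetilde\beta_{\mathcal A})$ we may therefore assume that
$$\widetilde\beta_{(j)}=\beta^0_{(j)}+\sigma_nZ_j,\qquad j\in\mathcal A,\tag{5.11}$$
where the $Z_j$ are i.i.d. $\mathcal N(0,I_d)$ and independent of $\sigma_n$.

**Lemma 5.5.** *(i) In the setting of Theorem 4.2, $\Omega^2=(1+o_{\mathbb P}(1))p^0h^{-2\gamma}$ and $\max_{j\in\mathcal A}w_j=o_{\mathbb P}(\Omega)$.*

*(ii) W.h.p., $\Omega^2\le n^{1-c}$ in the first case of Theorem 4.3, and $\Omega^2\ge n^{1+c}$ in the second.*

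**Proof.** We may assume $\gamma>0$. In case (i) put $\vartheta=1$. Fix a small $\eta>0$. By (5.10), (5.11) and the form of the Gaussian density, there is $t_0\in(0,h)$ such that, w.h.p.,
$$t^dn^{-\kappa-\eta}\le\mathbb P(\|\widetilde\beta_{(j)}\|\le t\mid\sigma_n)\le t^dn^{-\kappa+\eta}\qquad(0<t\le t_0,\ j\in\mathcal A).\tag{5.12}$$
So w.h.p. no relevant group has $\|\widetilde\beta_{(j)}\|$ below $t_1=\min\{t_0,n^{-(\vartheta-\kappa+2\eta)/d}\}$.

Let $\Omega_0^2$ be the sum of $w_j^2$ over the relevant groups with $\|\widetilde\beta_{(j)}\|\le t_0$. Sum (5.12) over dyadic intervals between $t_1$ and $t_0$ and apply Markov's inequality. This gives
$$\Omega_0^2=O_{\mathbb P}\Big(\log n\,\big\{p^0n^{-\kappa+\eta}+n^{2\gamma(\vartheta-\kappa+2\eta)_+/d}\big\}\Big).$$
The remaining weights are at most $t_0^{-\gamma}$. For $\eta$ small this proves the upper bound in (ii).

In case (i) it gives $\Omega_0^2=o_{\mathbb P}(p^0)$. There $\sigma_n\to0$, so the remaining weights are bounded and each tends to $h^{-\gamma}$ in probability. This proves (i).

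In the second case of Theorem 4.3, (5.12) and independence give, w.h.p., a relevant group with $\|\widetilde\beta_{(j)}\|\le n^{-(\vartheta-\kappa-2\eta)/d}$. For $\eta$ small its squared weight exceeds $n^{1+c}$. $\square$

For $\lambda\ge0$, let $\check\beta_\lambda$ minimize (4.1) among vectors supported on $\mathcal A$. Write
$$e_\lambda=Y-X\check\beta_\lambda,\qquad f_\lambda=\psi(e_\lambda),\qquad\Delta_\lambda=(\beta^0-\check\beta_\lambda)_{\mathcal A},\qquad t_\lambda=\|\Delta_\lambda\|.$$
Call $\lambda$ *full* if no relevant group of $\check\beta_\lambda$ vanishes. By (5.3),
$$n^{-1}\|X_{\mathcal A}^\top f_\lambda\|\le\lambda\Omega,\qquad\text{with equality if $\lambda$ is full.}\tag{5.13}$$
Moreover, $\widehat{\mathcal A}=\mathcal A$ if and only if $\lambda$ is full and $\|X_{(j)}^\top f_\lambda\|\le n\lambda w_j$ for all $j\notin\mathcal A$.

**Lemma 5.6.** *Let the weights be as in Theorem 4.4, with $\kappa\ge0$ arbitrary.*

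*(i) Fix $a,b>0$ with $a+b<1$. W.h.p., for every full $\lambda$ there is a column $l>r^0$ with*
$$|X_l^\top f_\lambda|\ge g_2(t_\lambda)\sqrt{2an\log n},\qquad|\widetilde\beta_l|\ge\sigma_n\sqrt{2b\log n}.$$

*(ii) For any deterministic $\lambda=\lambda_n$,*
$$\max_{j\notin\mathcal A}\Big\{\frac{\|X_{(j)}^\top f_\lambda\|^2}{n\,g_2(t_\lambda)^2}+\frac{\|\widetilde\beta_{(j)}\|^2}{\sigma_n^2}\Big\}\le(2+o_{\mathbb P}(1))\log n.$$

**Proof.** Put $v_\lambda=X_{\mathcal A^c}^\top f_\lambda$ and $z=\widetilde\beta_{\mathcal A^c}$. By Lemma 5.4, $\|v_\lambda\|=(1+o_{\mathbb P}(1))\,n\,g_2(t_\lambda)$ uniformly in $\lambda$. Also $\|z\|=(1+o_{\mathbb P}(1))\sqrt n\,\sigma_n$.

Replace $X_{\mathcal A^c}$ by $X_{\mathcal A^c}O^\top$, with $O$ uniform and independent. This preserves the law of the data. It leaves $\sigma_n$, the relevant weights and the whole path $(f_\lambda)$ unchanged, and it sends $(v_\lambda,z)$ to $(Ov_\lambda,Oz)$. We can thus apply Lemma 5.3 conditionally on the original data.

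For (ii), note that $\langle v_\lambda,z\rangle=\langle f_\lambda,X\delta-X_{\mathcal A}\delta_{\mathcal A}\rangle$. Therefore
$$\frac{|\langle v_\lambda,z\rangle|}{\|v_\lambda\|\|z\|}=O_{\mathbb P}\Big(\frac1{\sqrt n\,\sigma_n}+\sqrt{\frac{r^0}n}\Big)=o_{\mathbb P}(1),$$
and Lemma 5.3(ii) gives the claim.

For (i), we reduce to a grid. Comparison with the zero vector shows that, w.h.p., $|e_\lambda|_q$ and $\|\check\beta_\lambda\|$ are at most $n^C$ for all $\lambda$. By (5.13), $\lambda\Omega\le n^C$ for every full $\lambda$.

Put $J_\lambda=\sum_{j\in\mathcal A}w_j\|(\check\beta_\lambda)_{(j)}\|\le n^C\Omega$. The optimality conditions give
$$n^{-1}\langle f_\lambda-f_{\lambda'},e_\lambda-e_{\lambda'}\rangle\le(\lambda-\lambda')(J_{\lambda'}-J_\lambda)\le n^C|\lambda-\lambda'|\Omega.$$
By (5.1) and (5.2), a grid of at most $n^{C'}$ values of $\lambda\Omega$ therefore approximates $f_\lambda$ within $1/n$ in Euclidean norm, for every full $\lambda$. The grid does not depend on $O$. Apply Lemma 5.3(i) at each grid point, with slightly larger $a$ and $b$. Its failure probability $\exp(-n^c)$ permits the union bound. $\square$

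**Proof of the negative parts of Theorems 4.2 and 4.3, and of Theorem 4.4.** For power weights put $\varphi_n(t)=t^{-\gamma}$. By (5.13) and Lemma 5.4, uniformly over full $\lambda$,
$$\lambda\Omega\le(V^{-1/2}+o_{\mathbb P}(1))\,g_2(t_\lambda).$$
If $\widehat{\mathcal A}=\mathcal A$, the column given by Lemma 5.6(i) must satisfy $|X_l^\top f_\lambda|\le n\lambda\varphi_n(\sigma_n\sqrt{2b\log n})$. So on $\mathcal E_n$, up to an event of vanishing probability,
$$2aV\,\Omega^2\log n\le(1+o_{\mathbb P}(1))\,n\,\varphi_n\big(\sigma_n\sqrt{2b\log n}\big)^2.\tag{5.14}$$

In Theorem 4.2, Lemma 5.5(i) and (5.10) turn (5.14) into $\alpha Vab^\gamma\le\kappa^\gamma+o_{\mathbb P}(1)$. The supremum of $ab^\gamma$ over $a+b<1$ is $c_\gamma$. So if $\alpha>\alpha^*(\gamma)$, this inequality fails w.h.p. for suitable $a,b$.

In the second case of Theorem 4.3, the left side of (5.14) is at least $n^{1+c}$ w.h.p., while the right side is $n^{1+o_{\mathbb P}(1)}$.

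In Theorem 4.4, choose $b>\kappa$ and $a<1-b$ with $\alpha Va>1$. By (5.10) and (5.11), a fraction $1-o_{\mathbb P}(1)$ of the relevant groups have $\|\widetilde\beta_{(j)}\|\le\sigma_n\sqrt{2b\log n}$. Hence
$$\Omega^2\ge(1-o_{\mathbb P}(1))\,p^0\,\varphi_n\big(\sigma_n\sqrt{2b\log n}\big)^2,$$
and (5.14) again fails w.h.p. $\square$

**Proof of the positive parts of Theorems 4.2 and 4.3.** For a deterministic $\lambda$, Lemma 5.6(ii) gives
$$\max_{j\notin\mathcal A}\frac{\|X_{(j)}^\top f_\lambda\|^2}{(n\lambda w_j)^2}\le(1+o_{\mathbb P}(1))\frac{c_\gamma\,g_2(t_\lambda)^2\,\sigma_n^{2\gamma}(2\log n)^{1+\gamma}}{n\lambda^2}.\tag{5.15}$$
It suffices to choose $\lambda$ so that, w.h.p., it is full and this bound is below $1$.

In Theorem 4.2, choose $t_*>0$ with
$$\alpha c_\gamma\kappa^{-\gamma}g_2(t_*)^2/g_1(t_*)^2<1,$$
and put $\lambda=g_1(t_*)h^\gamma/\sqrt{p^0}$. By Lemma 5.5(i), $\lambda\Omega\to g_1(t_*)$ and $\lambda\max_{j\in\mathcal A}w_j\to0$ in probability. Then (5.13) and Lemma 5.4 give $t_\lambda\le t_*+o_{\mathbb P}(1)$. Applied to each group, the optimality conditions and Lemma 5.4 give
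$$\max_{j\in\mathcal A}\,g_1(t_\lambda)\|(\Delta_\lambda)_{(j)}\|/t_\lambda=o_{\mathbb P}(1).$$
A vanishing group would have $\|(\Delta_\lambda)_{(j)}\|=h\le t_\lambda$. The left side would then be at least $g_1(h)h/(t_*+1)$. So $\lambda$ is full w.h.p.

Equality in (5.13) now gives $t_\lambda\to t_*$ in probability. By (5.10), the right side of (5.15) tends to $\alpha c_\gamma\kappa^{-\gamma}g_2(t_*)^2/g_1(t_*)^2<1$.

In Theorem 4.3, we have $\Omega^2\le n^{1-4\eta}$ w.h.p. for some $\eta>0$. Take $\lambda=n^{-1/2+\eta}$. Then $\lambda\Omega\to0$, so $t_\lambda\to0$ in probability and $\lambda$ is full w.h.p. The right side of (5.15) is $n^{-2\eta+o_{\mathbb P}(1)}$. $\square$
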